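# Weight Sharing Without Invariance: A Square-Root Law for Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For an invariant teacher, sharing one filter over a cyclic group of order $r$ divides the sample complexity of online SGD by $r$. We study what remains of this gain when the features are shared but the readout is unknown. The teacher has $r\asymp d^\delta$ directions forming an orbit in $\mathbb R^d$, with $0<\delta<1/2$. Its link is a polynomial with information exponent $p\ge2$, and each position carries an unknown sign.

For balanced signs, $\widetilde O(d)$ samples suffice statistically. Tied SGD with correlation loss nevertheless needs $rd^{p-1-o(1)}$ samples, the scale of an untied network, even with a trained readout and adaptive step sizes. A polynomial-time algorithm that augments *pairs* of samples needs only $\widetilde O(\sqrt r\,d^{p/2})$. Under label noise, this exponent is optimal among low-degree correlational estimators. For the quadratic link it is optimal among all low-degree polynomials. Thus weight sharing reduces the parameter count by a factor $r$, saves efficient correlational learners a factor $\sqrt r$, and gives SGD no polynomial gain. More generally, when the signs have mean $\mu$, the correlational threshold is $d^{p/2}\min\{\mu^{-2},\sqrt r\}$.

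## 1 Introduction

A convolutional network with average pooling makes two assumptions about its task. It assumes that the same feature is relevant at every position, and that every position contributes to the label in the same way. A convolutional layer followed by a dense readout makes only the first. It has almost as few parameters, but its output is not invariant, so shifted inputs cannot serve as extra training examples. This raises a question.

> *Does weight sharing still make a feature easier to find when the labels are not invariant?*

**Feature learning with a symmetric teacher.** Waber, Piccolo, Dandi and Krzakala (2026) study the teacher $r^{-1/2}\sum_k\sigma(\langle\Pi^kw^*,x\rangle)$, where $\Pi$ is a shift of order $r$ and $\sigma$ has information exponent $p$. At prescribed step sizes, tied and augmented SGD use $\widetilde\Theta(d^{p-1})$ samples, and untied SGD uses $\widetilde\Theta(rd^{p-1})$. Their teacher satisfies both assumptions. The factor $r$ is both the number of valid copies of each sample and the ratio of parameter counts, so either could explain it.

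**A shared filter with an unknown readout.** We separate the two explanations by attaching a sign to each position:
$$
f^*(x)=\sum_{k\in\mathbb Z_r}b_k^*\,\sigma(\langle\Pi^kw^*,x\rangle),\qquad b_k^*=\pm r^{-1/2}.
$$
Let $\mu$ be the mean sign. The invariant teacher has $\mu=1$. For uniformly random signs, $f^*$ is asymptotically uncorrelated with each of its nontrivial shifts, although it is described by one filter and $r$ bits.

**Three different gains.** We prove that
$$
n_{\rm statistical}=\widetilde O(d),\qquad
n_{\rm efficient}=d^{p/2+o(1)}\min\{\mu^{-2},\sqrt r\},\qquad
n_{\rm SGD}\ge d^{p-1-o(1)}\min\{\mu^{-2},r\}.
$$
The middle statement consists of a polynomial-time algorithm and a lower bound for low-degree correlational estimators.

For comparison, a teacher with $r$ unrelated directions has $rd$ parameters. For $p\ge3$, Oko et al. (2024) give a correlational query lower bound at scale $rd^{p/2}$ for such teachers, and learn them by untied SGD from $\widetilde O(rd^{p-1})$ samples. At $\mu=0$ the three gains are therefore $r$, $\sqrt r$ and $1$. In particular, the advantage of tied SGD comes from the pooling and does not follow from the parameter count.

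**Proof mechanism.** The moment tensor $\sum_kb_k^*(\Pi^kw^*)^{\otimes p}$ is not invariant. Its contraction with itself nearly is, because the signs get squared. Averaging this quadratic statistic over the group divides its noise by $\sqrt r$. That noise decays like $1/n$, so the saving in samples is $\sqrt r$. The matching lower bound reduces to counting $\mathbb Z_r$-valued flows on graphs. SGD fails because the filter's signal is proportional to the alignment of the readout, and the readout cannot align before the filter does.

## 2 Setting

### 2.1 Teacher model

Fix $0<\delta<1/2$. Let $r\asymp d^\delta$ divide $d$, and let $\Pi$ shift the coordinates of $\mathbb R^d$ by $\Delta=d/r$. Let $S$ be the shift $(Sb)_k=b_{k+1}$ on $\mathbb R^r$. In the orthonormal Hermite basis, fix
$$
\sigma=\sum_{j=p}^{p'}a_jh_j,\qquad p\ge2,\quad a_p\ne0,\qquad\text{and put}\quad\phi(z)=\sum_{j=p}^{p'}a_j^2z^j .
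$$
A teacher is a filter $w^*\in\mathbb S^{d-1}$ together with a readout $b^*\in\{\pm r^{-1/2}\}^r$. Write $w_k^*=\Pi^kw^*$, and let $P^*$ be the projection onto the span of these vectors. With $\omega=e^{2\pi\mathrm i/r}$, put
$$
\hat b_\ell=\sum_kb_k^*\omega^{\ell k},\qquad \mu=r^{-1/2}\hat b_0,\qquad
\lambda=\max\{\mu^2,r^{-1/2}\},\qquad \lambda_0=\max\{\mu^2,r^{-1}\}.
$$
Recovery is measured by $M(w)=\max_k|\langle w_k^*,w\rangle|$.

**Definition 2.1 (Admissible teacher).** A teacher is *admissible* if
$$
\max_{k\ne0}|\langle w^*,\Pi^kw^*\rangle|\le d^{-1/2}\log d,\qquad \max_{\ell\ne0}|\hat b_\ell|\le\log d .
$$
Its readout is *aperiodic* if $\langle b^*,S^kb^*\rangle\le1/2$ for all $k\ne0$.

A uniform filter with i.i.d. signs of any mean is admissible with probability $1-o(1)$. Unbiased signs are also aperiodic with probability $1-o(1)$. See Appendix A.

The samples $(x_t,y_t)$ are i.i.d. with $x_t\sim\mathcal N(0,I_d)$. Fix a noise level $\nu\in[0,1)$. With probability $1-\nu$ the label is $f^*(x_t)$. Otherwise the sample is *corrupted*, and its label is $f^*(x_t')$ for an independent, unobserved Gaussian input $x'_t$. Only Theorem 3.2 requires $\nu>0$.

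### 2.2 Learning procedures

**Definition 2.2 (Tied SGD).** The student is $f_{w,b}(x)=\sum_ib_i\sigma(\langle\Pi^iw,x\rangle)$, with $w\in\mathbb S^{d-1}$ and $b\in\mathbb S^{r-1}$. The loss is $-yf_{w,b}(x)$. Given a fresh sample, let
$$
G_t=y_t(I-ww^\top)\nabla_wf_{w,b}(x_t),\qquad G'_t=y_t(I-bb^\top)\nabla_bf_{w,b}(x_t)
$$
at $(w,b)=(w_{t-1},b_{t-1})$, and update
$$
w_t=\frac{w_{t-1}+\eta_tG_t}{\|w_{t-1}+\eta_tG_t\|},\qquad b_t=\frac{b_{t-1}+\eta'_tG'_t}{\|b_{t-1}+\eta'_tG'_t\|}.
$$
The step sizes are nonnegative and may depend arbitrarily on the past. The initial filter is uniform on the sphere. The readout either starts uniform on the sphere, or is frozen at $r^{-1/2}\mathbf 1$ or at a coordinate vector.

The first frozen readout gives the tied student of Waber et al., and also each weight of their augmented student. The second gives a weight of their untied student.

**Definition 2.3 (Low-degree estimators).** A *correlational estimator of degree $D$* is a sum of terms $g((x_i)_{i\in I})\prod_{i\in J}y_i$, where $J\subseteq I$, $|I|\le D$, and $g$ is square integrable. A *polynomial estimator of degree $D$* is any polynomial of degree at most $D$ in the inputs and labels. Both may be tensor-valued.

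## 3 Main results

Throughout, $c$ and $C$ are positive constants depending only on the fixed parameters, and $L$ denotes a factor $(\log d)^C$. All three may change from line to line. Statements hold for sufficiently large $d$.

### 3.1 The threshold for efficient recovery

**Theorem 3.1 (Upper bound).** There is a polynomial-time algorithm with the following property. For every admissible teacher, given $n=Ld^{p/2}/\lambda$ samples, it outputs a projection $\widehat P$ with $\|\widehat P-P^*\|_{\rm op}\to0$ in probability. If $p\ge3$, or if the readout is aperiodic, it also outputs a unit vector $\widehat w$ with $M(\widehat w)\to1$ in probability.

For the lower bound, the filter has Fourier coefficients of equal modulus and random phases, as specified in Section 7.2. Its orbit is exactly orthonormal, and it is independent of the readout. Since the filter is identifiable only up to shifts, we take as targets the unit-norm tensors
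$$
U_q=r^{-1/2}\sum_k(w_k^*)^{\otimes q},\qquad q\ge2 .
$$
The tensor $U_2=P^*/\sqrt r$ encodes the teacher subspace, and the higher ones encode the orbit.

**Theorem 3.2 (Matching lower bound).** Fix $\nu>0$, $\varepsilon>0$ and $q\ge2$. There are $c,C>0$ such that
$$
\mathbb E\|F-U_q\|^2\ge1-Cr\,d^{-q/2}=1-o(1)
$$
in each of the following cases.

**(a)** The signs are i.i.d. with mean $\mu=\mu(d)$, which also defines $\lambda$. The sample size is $n\le d^{p/2-\varepsilon}/\lambda$, and $F$ is a correlational estimator of degree at most $d^c$.

**(b)** The link is $h_2$ and $r$ is even. The first $r/2$ signs are i.i.d. unbiased, and $b^*_{k+r/2}=-b^*_k$. The sample size is $n\le\sqrt r\,d^{1-\varepsilon}$, and $F$ is any polynomial estimator of degree at most $d^c$.

The zero estimator has error $1$. The failure in Theorem 3.2 is not caused by a lack of information.

**Proposition 3.3 (Exhaustive search).** Consider an admissible teacher such that $p\ge3$ or the readout is aperiodic. An exponential-time estimator achieves $M(\widehat w)\to1$ in probability from $O(d\log^2d)$ samples.

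### 3.2 The limits of tied SGD

**Theorem 3.4 (Non-escape).** Fix $\varepsilon\in(0,1)$ and let $\vartheta=\min\{\varepsilon,\delta,\frac12-\delta\}/(10p)$. Run tied SGD on an admissible teacher, with $\eta_t\le d^{-1/2-\varepsilon}$ and $\eta'_t\le r^{-1/2}d^{-\varepsilon}$. With probability $1-d^{-\omega(1)}$,
$$
M(w_t)\le d^{-1/2+\vartheta}\qquad\text{for all }t\le d^{p-1-\varepsilon}/\lambda_0 .
$$
In particular, $\|P^*w_t\|=o(1)$ throughout this period.

The two gradients have norms of order $\sqrt d$ and $\sqrt r$. The step-size condition therefore says only that one sample moves each parameter by a polynomially small angle. It allows steps far above the usual $d^{-p/2}$, for which the iterates forget their initialization.

The exponent is attained at $\mu=1$ for the links covered by Waber et al. For $|\mu|\lesssim r^{-1/2}$ and $p\ge3$, the untied procedure of Oko et al. already attains it. We do not prove an SGD upper bound for intermediate $\mu$.

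**Remark 3.5 (Label transformations).** For $p\ge3$, the restriction to correlational estimators in Theorem 3.2(a) cannot be dropped in general. For an orthonormal orbit,
$$\mathbb E[y^2(xx^\top-I)]=\sqrt2(1-\nu)\langle\sigma^2,h_2\rangle P^*/r .$$
If $\langle\sigma^2,h_2\rangle\ne0$, group averaging and Lemma 5.1 recover $P^*$ from $\widetilde O(rd)$ samples. Part (b) shows that for the quadratic link, powers of the labels do not improve on $\sqrt r\,d$.

## 4 Related work

**Gains from symmetry.** Invariance under a finite group multiplies the effective sample size of kernel methods by the group order in a range of settings (Mei et al., 2021; Bietti et al., 2021; Tahmasebi and Jegelka, 2023). The closest work to ours is Waber et al. (2026), from which we take the orbit model and the scaling regime. Mori and Weber (2026) find, in their teacher–student model with uncorrelated positions, that weight sharing speeds up SGD by the number of positions.

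**Convolutional teachers with unknown output weights.** Du et al. (2018) relate the statistical cost of such networks to their parameter count, and Proposition 3.3 is a standard bound of this kind. Du and Goel (2018) and Cao and Gu (2019) give efficient algorithms for ReLU-type activations. These activations have a linear Hermite component, which our links lack.

**Information exponents and SGD lower bounds.** For single-index models, Ben Arous et al. (2021) identified the scale $d^{p-1}$, and Damian et al. (2023) reached $d^{p/2}$ by smoothing. Barzilai and Shamir (2026) prove lower bounds for SGD on multi-index models under a nondegeneracy condition on the gradients. Our argument also relies on nondegenerate gradient noise, which we verify for both layers along the trajectory.

**Tensor methods and low-degree bounds.** Our algorithm uses tensor unfolding (Richard and Montanari, 2014) and random contraction (Leurgans et al., 1993). The additional step is the group average over pairs of samples. The cumulant method for estimation lower bounds is due to Schramm and Wein (2022), and its formulation through dual certificates appears in Sohn and Wein (2025). Lemma 7.1 adapts that method to i.i.d. samples with corrupted labels. As usual, low-degree bounds are evidence of computational hardness and do not cover all polynomial-time algorithms.

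## 5 Proof outline

### 5.1 Proof overview

**Upper bounds.** Section 6 first estimates the teacher subspace. The group average splits this task into $r$ problems in dimension $d/r$. A random contraction inside the subspace then isolates one orbit element.

**Low-degree lower bounds.** Section 7 bounds the performance of every estimator by a sum of joint cumulants of the teacher. In Fourier coordinates, each nonzero cumulant entry determines a flow on a graph. Counting these flows yields a factor $\lambda d^{-p/2}$ for each sample.

**Non-escape.** Section 8 writes each normalized iterate as a weighted sum of gradients divided by its norm. This gives bounds that do not depend on the step sizes. We apply them to the overlaps and autocorrelations of both layers simultaneously.

### 5.2 Auxiliary estimates

An event is *overwhelming* if it has probability $1-d^{-\omega(1)}$. We write $X=O_*(K)$ if $\|X\|_{L^a}\le(Ca)^CK$ for all $a\ge2$. By Hölder's inequality, such bounds multiply. By hypercontractivity, a Gaussian polynomial of bounded degree is $O_*$ of its $L^2$ norm. For admissible teachers, $\mathbb Ey^2=\phi(1)+o(1)$ and $y=O_*(1)$.

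Let $H_j(x)$ be the symmetric Hermite tensor, so that $\langle H_j(x),v^{\otimes j}\rangle=h_j(\langle v,x\rangle)$ for unit $v$. It satisfies $\mathbb E\langle H_j,A\rangle^2=\|\mathrm{Sym}\,A\|^2\le\|A\|^2$. The following two standard estimates are proved in Appendix B.

**Lemma 5.1.** Let $Y$ be a random complex $N_1\times N_2$ matrix with $N_1\le N_2\le d^C$. Suppose $u^*Yv=O_*(K)$ for all unit vectors $u,v$. If $N_1\le n\le d^C$, then with overwhelming probability the mean of $n$ independent copies is within $LK\sqrt{N_2/n}$ of $\mathbb EY$ in operator norm.

**Lemma 5.2.** Let $(X_t)_{t\le n}$ be adapted, with $n\le d^C$ and $X_t=O_*(K)$ conditionally on the past. Let $\gamma_t$ be predictable and put $V_t=\sum_{s\le t}\gamma_s^2$. With overwhelming probability, for every $t\le n$ with $V_t\le e^{d^C}$,
$$
\Big|\sum_{s\le t}\gamma_s\big(X_s-\mathbb E[X_s\mid\mathcal F_{s-1}]\big)\Big|\le LK\big(d^{-2}+\sqrt{V_t}\big).
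$$

## 6 Proofs of the upper bounds

In this section, matrix norms are operator norms. Put
$$
T=\sum_kb_k^*(w_k^*)^{\otimes p}=\frac{\mathbb E[yH_p(x)]}{(1-\nu)a_p}.
$$
Let $X,X',X''$ be the empirical versions of the right-hand side, computed on three independent batches of size $n$. Scalar factors do not affect eigenvectors, so the algorithm does not need to know the normalizing constants. Set $\epsilon_d=(\log d)^{-3}$.

### 6.1 The teacher subspace

Flatten each tensor into a $d\times d^{p-1}$ matrix, and define
$$
B=\sum_{k\in\mathbb Z_r}\Pi^kXX'^\top\Pi^{-k}. \tag{1}
$$
The $k$th term is obtained by shifting both inputs of each pair of samples by $\Pi^k$ and keeping the labels.

If $\mu^2\le r^{-1/2}$, use (1) as written, and set $K=1$ and $N=d^{p-1}$. Otherwise, first replace $X$ and $X'$ by their averages under $(\Pi^k)^{\otimes p}$, divided by $\mu$, and set $K=1/|\mu|$ and $N=d^{p-1}/r$. The common mean $\bar T$ of $X$ and $X'$ is $T$ in the first case and $U_p$ in the second. In both cases,
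$$
K^2\sqrt{rdN}=d^{p/2}/\lambda,\qquad K^2d\le d^{p/2}/\lambda . \tag{2}
$$

**Lemma 6.1.** If $n=Ld^{p/2}/\lambda$ with a large enough power in $L$, then $\|B-P^*\|\le\epsilon_d$ with overwhelming probability.

*Proof.* The Gram matrices of $(w_k^*)_k$ and of $((w_k^*)^{\otimes(p-1)})_k$ are within $rd^{-1/2}\log d$ of the identity. Since all squared coefficients of $\bar T$ equal $1/r$, it follows that $\|r\bar T\bar T^\top-P^*\|=o(\epsilon_d)$. As $P^*$ commutes with $\Pi$, we obtain $\|\mathbb EB-P^*\|=o(\epsilon_d)$.

Let $P_\ell$ project $\mathbb C^d$ onto the $\omega^\ell$-eigenspace of $\Pi$, which has dimension $\Delta$. For any matrix $A$, we have $\sum_k\Pi^kA\Pi^{-k}=r\sum_\ell P_\ell AP_\ell$. Hence
$$
\|B-\mathbb EB\|=r\max_\ell\big\|P_\ell(X-\bar T)X'^\top P_\ell+P_\ell\bar T(X'-\bar T)^\top P_\ell\big\| .
$$

The rows of $P_\ell X'$ lie in a fixed space of dimension $N$. In the second case this space is an eigenspace of $\Pi^{\otimes(p-1)}$. These eigenspaces have equal dimensions because the nontrivial powers of $\Pi$ are traceless. Lemma 5.1 gives
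$$
\|P_\ell X'\|\le2r^{-1/2}+LK\sqrt{N/n}.
$$

Conditionally on $X'$, the first term above is a centered mean of i.i.d. $\Delta\times\Delta$ matrices. Lemma 5.1 applies to it with scale $K\|P_\ell X'\|$. It applies to the second term with scale $Kr^{-1/2}$. Therefore
$$
\|B-\mathbb EB\|\le Lr K\sqrt{\frac\Delta n}\Big(r^{-1/2}+K\sqrt{\frac Nn}\Big)=L\Big(\sqrt{\frac{K^2d}{n}}+\frac{K^2\sqrt{rdN}}n\Big).
$$
The claim follows from (2). ∎

Let $\widehat P$ project onto the top $r$ eigenvectors of $(B+B^\top)/2$. By the Davis–Kahan theorem, $\|\widehat P-P^*\|\le C\epsilon_d$. Moreover, $\widehat P$ commutes with $\Pi$, since $B$ does.

**Remark 6.2.** The threshold is attained within the class of Theorem 3.2(a). Multiply $\lceil\log d\rceil$ independent copies of $B$ and expand each factor around $P^*$. Every term containing a factor $P^*$ has rank at most $r$, so the product is within $o(\sqrt r)$ of $P^*$ in Frobenius norm. Dividing by $\sqrt r$ gives a correlational estimator of $U_2$, of degree $O(\log d)$, whose error is $o(1)$ with high probability.

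### 6.2 An orbit direction

**Lemma 6.3.** Let $\xi\in\mathbb R^r$ be a centered Gaussian vector with unit variances and pairwise correlations at most $1/2$. With probability $1-o(1)$, we have $\|\xi\|_\infty\le2\sqrt{\log d}$, and the largest coordinate exceeds all others by at least $1/\log d$.

*Proof.* The first claim is a union bound. For the second, fix $k$ and write $\xi_i=\rho_i\xi_k+Z_i$, with $Z$ independent of $\xi_k$. Coordinate $k$ is the largest exactly when $\xi_k\ge x_0:=\max_{i\ne k}Z_i/(1-\rho_i)$. If its lead is less than $h$, then $\xi_k<x_0+2h$.

The Gaussian hazard rate at $x$ is at most $1+\max\{x,0\}$. Thus
$$
\mathbb P\big(x_0\le\xi_k<x_0+2h,\ \xi_k\le2\sqrt{\log d}\mid Z\big)\le Ch\sqrt{\log d}\;\mathbb P(\xi_k\ge x_0\mid Z).
$$
Take expectations, sum over $k$, and set $h=1/\log d$. ∎

*Proof of Theorem 3.1.* It remains to construct $\widehat w$. Condition on the first two batches, and put $v_k=\widehat Pw_k^*=\Pi^kv_0$. We define a symmetric operator $Q$ on the range of $\widehat P$.

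If $p\ge3$, draw a standard Gaussian tensor $g\in(\operatorname{Ran}\widehat P)^{\otimes(p-2)}$ and set
$$
Q=\sqrt r\,\widehat PX''(\cdot,\cdot,g)\widehat P,\qquad \xi_k=\sqrt r\,b_k^*\langle g,v_k^{\otimes(p-2)}\rangle .
$$
If $p=2$, draw $g\sim\mathcal N(0,I_r)$ and set
$$
Q=\sum_ig_i\,\Pi^i\widehat PX''\widehat P\,\Pi^{-i},\qquad\xi_k=\sum_ig_ib^*_{k-i}.
$$
In both cases, $\mathbb E[Q\mid g]=\sum_k\xi_kv_kv_k^\top$, and the $\xi_k$ have a common variance $1-o(1)$. Their correlations are $o(1)$ when $p\ge3$. When $p=2$ they are at most $1/2$, by aperiodicity.

With probability $1-o(1)$ over $g$, Lemma 5.1 applies to $Q$ with dimensions $r\times r$ and scale $Lr^{(p-1)/2}$. For $p\ge3$, this follows from $\|g\|\le2r^{(p-2)/2}$. For $p=2$, the map $A\mapsto\sum_ig_i\Pi^{-i}A\Pi^i$ expands the Frobenius norm by at most $\max_\ell|\sum_ig_i\omega^{\ell i}|\le L\sqrt r$. Since $n\ge d^{p/2}$ and $\delta<1/2$,
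$$
\|Q-\mathbb E[Q\mid g]\|\le L\sqrt{r^p/n}=o(\epsilon_d).
$$

The matrix $V$ with columns $v_k$ satisfies $\|V^\top V-I\|\le C\epsilon_d$. Its polar factor $V_0$ therefore satisfies $\|V-V_0\|\le C\epsilon_d$, and
$$
\|Q-V_0\operatorname{diag}(\xi)V_0^\top\|\le C\epsilon_d\sqrt{\log d}=o(1/\log d).
$$
Let $\widehat w$ be the top eigenvector of $Q$. By Lemma 6.3 and Davis–Kahan, $\widehat w$ is within $o(1)$ of a column of $\pm V_0$. It is therefore within $o(1)$ of some $\pm w_k^*$. ∎

### 6.3 Exhaustive search

*Proof of Proposition 3.3.* Pair each sign readout $b$ with each point $w$ of a $d^{-2}$-net of the admissible filters. This gives $e^{O(d\log d)}$ candidate tensors $T_{w,b}$. Each has Frobenius norm $1+o(1)$, and one is within $o(1)$ of $T$.

Each variable $y\langle H_p(x),T_{w,b}\rangle$ has bounded variance. A median of $Cd\log d$ means, each over $\lceil\log d\rceil$ samples, therefore estimates all the inner products $\langle T,T_{w,b}\rangle$ within $o(1)$, with probability $1-o(1)$. The candidate with the largest estimate satisfies
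$$
\langle T,T_{w,b}\rangle=\sum_kc_km_k^p\ge1-o(1),\qquad c_k=\langle S^kb^*,b\rangle,\quad m_k=\langle w_k^*,w\rangle .
$$
Here $|c_k|\le1$ and $\sum_km_k^2\le1+o(1)$. For $p\ge3$ this forces $\max_k|m_k|\to1$.

For $p=2$ it gives $\sum_k(1-c_k)m_k^2=o(1)$. Aperiodicity implies $c_k+c_{k'}\le\sqrt3$ for $k\ne k'$, so at most one $c_k$ exceeds $\sqrt3/2$. The corresponding $m_k^2$ tends to $1$. ∎

## 7 Lower bounds for low-degree estimators

In this section, all tensor norms are Hilbert–Schmidt norms. We write $\theta=(w^*,b^*)$, and $\kappa$ denotes joint cumulants over $\theta$.

### 7.1 A certificate from corrupted samples

Let $\mathbb P_\theta$ be the law of one sample. Let $\mathbb Q_\theta$ be its law given that it is corrupted. Under $\mathbb Q_\theta$, the input and the label are independent.

**Lemma 7.1.** Let $\mathcal H$ be a Hilbert space of functions of one sample. Suppose that, for all $\theta$ and all $h,h'\in\mathcal H$,
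$$
\mathbb E_{\mathbb Q_\theta}h=0,\qquad\mathbb E_{\mathbb Q_\theta}[hh']=\langle h,h'\rangle,\qquad\mathbb E_{\mathbb P_\theta}h=\langle u,h\rangle ,
$$
where $u=u(\theta)$ ranges over a bounded subset of a finite-dimensional subspace. Let $F=\sum_{|I|\le D}F_I$, where the entries of $F_I$ lie in $\mathcal H^{\otimes I}$ and are evaluated at the samples indexed by $I$. Then
$$
\mathbb E\|F-U_q\|^2\ge1-\sum_{k=0}^D(n/\nu)^k\,\big\|\kappa(U_q,\underbrace{u,\dots,u}_k)\big\|^2 .
$$

*Proof.* For $J\subseteq[n]$, let $\kappa_J$ be the cumulant with $|J|$ copies of $u$, regarded as a tensor-valued function of the samples in $J$. Put
$$
Z=\sum_{|J|\le D}\nu^{-|J|}\,\mathbf 1\{\text{all samples in }J\text{ are corrupted}\}\,\kappa_J .
$$
Since $\mathbb E_{\mathbb Q_\theta}h=0$, the summands are orthogonal. Hence $\mathbb E\|Z\|^2=\sum_J\nu^{-|J|}\|\kappa_J\|^2$. For the same reason, only sets $J\subseteq I$ contribute to $\mathbb E\langle Z,F_I\rangle$. This gives
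$$
\mathbb E\langle Z,F_I\rangle=\sum_{J\subseteq I}\big\langle\kappa_J\otimes\mathbb Eu^{\otimes(I\setminus J)},F_I\big\rangle=\big\langle\mathbb E[U_q\otimes u^{\otimes I}],F_I\big\rangle=\mathbb E\langle U_q,F_I\rangle .
$$
The middle equality is the moment–cumulant formula, grouped by the block that contains $U_q$. Therefore
$$
\mathbb E\|F-U_q\|^2=1-2\mathbb E\langle Z,F\rangle+\mathbb E\|F\|^2\ge1-\mathbb E\|Z\|^2 .\qquad∎
$$

### 7.2 Cumulants and flows

Take an orthonormal basis $(e_v)$ of $\mathbb C^d$, indexed by $v=(\ell,i)\in\mathbb Z_r\times[\Delta]$, such that $\Pi e_v=\omega^\ell e_v$ and $\overline{e_v}=e_{\bar v}$, where $\bar v=(-\ell,i)$. Call $\ell$ the *frequency* and $i$ the *colour* of $v$. The filter is
$$
w^*=d^{-1/2}\sum_v\zeta_ve_v,\qquad\zeta_{\bar v}=\overline{\zeta_v}.
$$
Subject to this constraint, the $\zeta_v$ are independent. They are uniform on the unit circle, or on $\{\pm1\}$ when $v=\bar v$. Then $w^*$ is real and its orbit is orthonormal.

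A joint cumulant of $j$ variables of modulus at most one has modulus at most $j^{2j}$. Cumulants are additive over the independent signs. For both readout priors in Theorem 3.2, it follows that
$$
|\kappa(\hat b_{\ell_1},\dots,\hat b_{\ell_j})|^2\le(Cj)^{Cj}\,r\lambda^j\,\mathbf 1\{\ell_1+\dots+\ell_j=0\}. \tag{3}
$$
Indeed, in case (a) the cumulant equals $r^{-j/2}\sum_k\omega^{k(\ell_1+\dots+\ell_j)}$ times the $j$th cumulant of one sign. For $j=1$ its squared modulus is at most $r\mu^2$, and for $j\ge2$ we have $r^{2-j}\le r\cdot r^{-j/2}$. In case (b), the cumulant vanishes unless $j$ is even and all the $\ell_i$ are odd. It then equals the same expression multiplied by $2^{j-1}$.

Call $T_j=\sum_kb_k^*(w_k^*)^{\otimes j}$ a *signed atom* of order $j$, and $U_j$ an *unsigned atom* of order $j$.

**Lemma 7.2.** Let each of $X_0,\dots,X_k$ be a tensor product of one or more atoms. Suppose that together they contain $N+1$ atoms, of which $h$ are signed, and that their total order is $\Lambda$. Then
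$$
\|\kappa(X_0,\dots,X_k)\|^2\le(C\Lambda)^{C\Lambda}\,r^{1+N-k}\,\lambda^h\,d^{-\Lambda/2}.
$$

*Proof.* We write $\lesssim$ for inequalities up to a factor $(C\Lambda)^{C\Lambda}$.

**Step 1: Fourier coordinates.** Consider an atom of order $j$. Give its legs the indices $v_1,\dots,v_j$, and let $\ell$ be the sum of their frequencies. The corresponding coordinate is
$$
d^{-j/2}\,\hat b_\ell\prod_i\zeta_{v_i}\quad\text{for }T_j,\qquad\quad d^{-j/2}\sqrt r\,\mathbf 1\{\ell=0\}\prod_i\zeta_{v_i}\quad\text{for }U_j .
$$
A coordinate of the cumulant is specified by a *configuration*, which assigns an index to each of the $\Lambda$ legs. In a given configuration, $X_i$ contributes a constant, a monomial $\mathsf M_i$ in $\zeta$, and one factor $\hat b_\ell$ for each of its signed atoms.

**Step 2: Which configurations contribute.** We use the formula of Leonov and Shiryaev (1959). It expresses a joint cumulant of products as a sum, over partitions of the individual factors, of the product of the cumulants of the blocks. Only partitions that connect all the products appear.

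Apply it to the factors $\mathsf M_0,\dots,\mathsf M_k$ and the $h$ readout factors. By independence, no block mixes the two kinds. Fix the partition $\pi$ of the readout factors, and let $\beta$ be its number of blocks. There are at most $h^h$ choices of $\pi$, so it suffices to bound the squared norm of each resulting term. By (3), one configuration contributes
$$
\lesssim d^{-\Lambda}\,r^{N+1-h+\beta}\,\lambda^h \tag{4}
$$
to that squared norm.

By invariance of Haar measure, a joint cumulant of monomials in $\zeta$ vanishes unless their product is identically one. It also vanishes if the monomials split into two families with no variable in common. Every contributing configuration therefore has two properties:

1. The legs admit a perfect matching in which matched legs have conjugate indices.
2. The $X_i$ are all connected through blocks of $\pi$ and through pairs of legs with equal or conjugate indices.

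There are at most $\Lambda^\Lambda$ matchings, so we fix one.

**Step 3: Counting frequencies.** Form a multigraph whose vertices are the $N+1$ atoms and the $\beta$ blocks. Its edges are the $\Lambda/2$ matched pairs, together with one edge from each signed atom to its block. Let $s$ be its number of connected components.

Let the edge from a signed atom to its block carry the atom's total frequency. The frequencies then form a $\mathbb Z_r$-valued flow. Conservation holds at signed atoms by definition, at unsigned atoms by Step 1, and at blocks by (3). A flow is determined by its values outside a spanning forest. The number of frequency assignments is therefore at most
$$
r^{(\Lambda/2+h)-(N+1+\beta)+s}. \tag{5}
$$

**Step 4: Counting colours.** Each matched pair has a single colour. Merge components that contain atoms of the same $X_i$. This reduces the number of components by at most $N-k$.

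By property 2, the remaining classes are connected through coincidences of colour. Put $t=\max\{0,s-1-(N-k)\}$. A spanning tree of the classes supplies $t$ independent equalities between the colours of matched pairs. These equalities can be chosen in at most $\Lambda^{2t}$ ways. The number of colourings is therefore $\lesssim\Delta^{\Lambda/2-t}$.

Multiplying this by (4) and (5) gives $\lambda^hd^{-\Lambda/2}r^s\Delta^{-t}$. Since $\Delta\ge r$, we have $r^s\Delta^{-t}\le r^{s-t}\le r^{1+N-k}$. ∎

### 7.3 Proof of Theorem 3.2

We apply Lemma 7.2 with $X_0=U_q$ and $k\le D=\lfloor d^c\rfloor$. In both parts, $\Lambda\le CD^2$. The combinatorial factor can therefore be charged to $X_1,\dots,X_k$, at a cost of $(CD)^C$ per leg.

**Part (a).** Let $\mathcal H=\{g_0(x)+yg_1(x):\ g_0,g_1\in L^2,\ \mathbb Eg_0=0\}$. Every teacher in the prior has $\mathbb Ey=0$ and $\mathbb Ey^2=\phi(1)$. Lemma 7.1 therefore applies to all correlational estimators of degree $D$, with
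$$
u=\frac{1-\nu}{\phi(1)}\,y\sum_ja_j\langle T_j,H_j(x)\rangle .
$$
Thus $u$ is a sum of boundedly many fixed, bounded linear images of signed atoms of order at least $p$. Lemma 7.2 with $N=h=k$ gives
$$
\|\kappa(U_q,u,\dots,u)\|^2\le Crd^{-q/2}\big((CD)^C\lambda d^{-p/2}\big)^k. \tag{6}
$$
Since $n\lambda d^{-p/2}\le d^{-\varepsilon}$, the series in Lemma 7.1 is at most $Crd^{-q/2}$ when $c$ is small.

**Part (b).** Let $P_\pm=\frac{\sqrt r}2(U_2\pm T_2)$. These matrices project onto the spans of the features with positive and negative signs. The variables $R_\pm=\|P_\pm x\|^2$ are independent $\chi^2_{r/2}$ variables, and $f^*=(R_+-R_-)/\sqrt{2r}$. In particular, $\mathbb Q_\theta$ does not depend on $\theta$.

Let $\mathcal H$ consist of the centered, square-integrable functions that are polynomials of degree at most $D$ in $x$, with coefficients depending arbitrarily on $y$. Every polynomial estimator of degree $D$ then has the form required in Lemma 7.1.

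**Step 1: The vector $u$.** Conditioning on $(R_+,R_-)$ projects polynomials of degree at most $D$ onto the span of the orthonormal Laguerre products
$$
\psi_{ij}(x)=\frac{\langle A_{ij},H_{2(i+j)}(x)\rangle}{\|\mathrm{Sym}\,A_{ij}\|},\qquad A_{ij}=P_+^{\otimes i}\otimes P_-^{\otimes j},\qquad i+j\le D/2 .
$$
Since $f^*$ is a function of $(R_+,R_-)$, it follows that
$$
u=(1-\nu)\sum_{1\le i+j\le D/2}\chi_{ij}(y)\,\psi_{ij}(x),\qquad\chi_{ij}(y)=\mathbb E[\psi_{ij}(x)\mid f^*(x)=y].
$$
The functions $\chi_{ij}$ do not depend on $\theta$, and they have $L^2$ norm at most one.

Write $s=i+j$. In a basis adapted to $P_\pm$, the entries of $A_{ij}$ are nonnegative. Hence $\|\mathrm{Sym}\,A_{ij}\|^2\ge\|A_{ij}\|^2/(2s)!=(r/2)^s/(2s)!$. Expanding $P_\pm$ now gives
$$
u=\sum_X\mathcal L_X(X),\qquad\|\mathcal L_X\|_{\rm op}\le(CD)^{Cs}.
$$
Here $X$ runs over tensor words of length $s\in[1,D/2]$ in $T_2$ and $U_2$, and the linear maps $\mathcal L_X$ do not depend on $\theta$.

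**Step 2: The word $U_2$.** The map $\mathcal L_{U_2}$ has norm at most $\|\chi_{10}+\chi_{01}\|_{L^2}$, and
$$
\chi_{10}+\chi_{01}=r^{-1/2}\,\mathbb E[R_++R_--r\mid R],\qquad R=R_+-R_- .
$$
Let $\varrho(z)=(r/2-2-z)/(2z)$ be the logarithmic derivative of the $\chi^2_{r/2}$ density. For smooth, compactly supported $g$, integration by parts gives
$$
\mathbb E[(R_++R_--r)g(R)]=2\,\mathbb E[Rg'(R)]=-2\,\mathbb E\big[g(R)\,(1+R\varrho(R_+))\big].
$$
We have $\|R\|_{L^4}\le C\sqrt r$ and $\|\varrho(R_+)\|_{L^4}\le C/\sqrt r$. The conditional expectation above is therefore bounded in $L^2$. Thus $\|\mathcal L_{U_2}\|_{\rm op}\le Cr^{-1/2}$.

**Step 3: Summation.** In this case $\lambda=r^{-1/2}$. Lemma 7.2 and the triangle inequality give $\|\kappa(U_q,u,\dots,u)\|\le(Crd^{-q/2})^{1/2}\Theta^k$, where
$$
\Theta\le(CD)^C\Big[(\sqrt r\,d)^{-1/2}+(rd)^{-1/2}\Big]+\sum_{s\ge2}(CD)^{Cs}\big(r^{s-1}d^{-s}\big)^{1/2}.
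$$
The three terms come from $T_2$, from $U_2$, and from the longer words. For $s\ge2$, the inequality $r\le\sqrt d$ implies $r^{s-1}d^{-s}\le(\sqrt r\,d)^{-1}d^{-s/8}$. For small $c$, we obtain $\Theta^2\le(CD)^C/(\sqrt r\,d)$. This is (6) with $p=2$, and we conclude as in part (a). ∎

## 8 Lower bounds for tied SGD

Expectations and $O_*$ bounds in this section are conditional on the past.

### 8.1 Spherical updates with adaptive step sizes

**Lemma 8.1.** Let $N\le d$ and $n\le d^C$, and let $\tau\le n$ be a stopping time. Consider an adapted sequence
$$u_t=\frac{u_{t-1}+\eta_tG_t}{\|u_{t-1}+\eta_tG_t\|}\in\mathbb S^{N-1},$$
with $G_t\perp u_{t-1}$ and predictable step sizes $0\le\eta_t\le N^{-1/2}d^{-\varepsilon}$. All moment hypotheses below are required only on $\{t\le\tau\}$. Assume $\|G_t\|^2=O_*(N)$ and $\mathbb E\|G_t\|^2\ge cN$. Each of the following conclusions holds with overwhelming probability, simultaneously for all $t\le\tau$.

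**(a)** Let $v$ be a fixed vector with $\langle G_t,v\rangle=O_*(K)$ and $|\mathbb E\langle G_t,v\rangle|\le K/\sqrt n$. Then
$$|\langle u_t,v\rangle|\le|\langle u_0,v\rangle|+LK/\sqrt N .$$

**(b)** Let $A$ be symmetric with $\|A\|_{\rm op}\le1$. Suppose that $\langle G_t,Au_{t-1}\rangle=O_*(K)$, that $|\mathbb E\langle G_t,Au_{t-1}\rangle|\le K/\sqrt n$, and that $|\mathbb E\langle G_t,AG_t\rangle|\le\rho N$. Then
$$|\langle u_t,Au_t\rangle|\le|\langle u_0,Au_0\rangle|+L\big(K/\sqrt N+\rho+d^{-\varepsilon}\big).$$

*Proof.* Stop all sequences at $\tau$. Put $Z_0=1$ and $Z_t=Z_{t-1}\|u_{t-1}+\eta_tG_t\|$, which is nondecreasing. Let $\gamma_t=\eta_tZ_{t-1}$ and $V_t=\sum_{s\le t}\gamma_s^2$. Then
$$
Z_tu_t=u_0+\sum_{s\le t}\gamma_sG_s,\qquad Z_t^2=1+\sum_{s\le t}\gamma_s^2\|G_s\|^2 . \tag{7}
$$
With overwhelming probability, $\|G_s\|^2\le LN$ for all $s$, and hence $Z_t\le2^n$. Lemma 5.2 thus applies to all the weights used below. The step-size bound gives
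$$
\Big(\sum_{s\le t}\gamma_s^4\Big)^{1/2}\le d^{-\varepsilon}N^{-1/2}Z_t\sqrt{V_t}. \tag{8}
$$
Apply Lemma 5.2 to the second sum in (7) and use (8). This yields $cNV_t\le Z_t^2+Ld^{-\varepsilon}Z_t\sqrt{NV_t}$, and hence
$$
\sqrt{V_t}\le CZ_t/\sqrt N. \tag{9}
$$

For (a), pair the first identity in (7) with $v$. By Cauchy–Schwarz, the conditional means contribute at most $K\sqrt{V_t}$. The martingale part is at most $LK(d^{-2}+\sqrt{V_t})$. Divide by $Z_t\ge1$ and use (9).

For (b), expand
$$
Z_t^2\langle u_t,Au_t\rangle=\langle u_0,Au_0\rangle+2\sum_{s\le t}\gamma_sZ_{s-1}\langle G_s,Au_{s-1}\rangle+\sum_{s\le t}\gamma_s^2\langle G_s,AG_s\rangle .
$$
As in (a), the first sum has modulus at most $LKZ_t^2/\sqrt N$. By Lemma 5.2, (8) and (9), the second has modulus at most $(C\rho+Ld^{-\varepsilon})Z_t^2$. ∎

### 8.2 Proof of Theorem 3.4

Set $n=\lfloor d^{p-1-\varepsilon}/\lambda_0\rfloor$. Let $b^\circ=b^*-\mu r^{-1/2}\mathbf 1$. All its Fourier coefficients have modulus at most $\log d$. For a state $(w,b)$, define
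$$
m_k=\langle w_k^*,w\rangle,\qquad c_k^\circ=\langle S^kb^\circ,b\rangle,\qquad\alpha_k=\langle w,\Pi^kw\rangle,\qquad\beta_k=\langle b,S^kb\rangle .
$$
Let $\tau$ be the minimum of $n$ and the first time at which one of the following inequalities fails:
$$
\max_k|m_k|\le d^{\vartheta-1/2},\quad\max_k|c_k^\circ|\le d^\vartheta r^{-1/2},\quad\max_{k\ne0}|\alpha_k|\le d^{-2\vartheta},\quad\max_{k\ne0}|\beta_k|\le d^{-\vartheta}. \tag{10}
$$
We verify the hypotheses of Lemma 8.1 at any state satisfying (10). Write $z_i=\langle\Pi^iw,x\rangle$ and $z_i^*=\langle w_i^*,x\rangle$.

**Step 1: Drifts.** Hermite orthogonality gives
$$
\mathbb E[yf_{w,b}(x)]=(1-\nu)\sum_kc_k\phi(m_k),\qquad c_k=\langle S^kb^*,b\rangle .
$$
Moreover, $|c_k|\le|\mu|+|c_k^\circ|\le2d^\vartheta\sqrt{\lambda_0}$. Differentiating on the two spheres,
$$
\mathbb EG=(1-\nu)\sum_kc_k\phi'(m_k)(w_k^*-m_kw),\qquad\mathbb EG'=(1-\nu)(I-bb^\top)\sum_k\phi(m_k)S^kb^* .
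$$
The teacher Gram matrix has absolute row sums at most $2$, and $r\max_km_k^2\le1$. Therefore
$$
|\langle\mathbb EG,w_k^*\rangle|+r^{-1/2}\|\mathbb EG\|\le C\sqrt{\lambda_0}\,d^{p\vartheta-(p-1)/2}\le n^{-1/2}.
$$
The matrix with columns $S^kb^*$ has operator norm $\max_\ell|\hat b_\ell|\le\sqrt{r\lambda_0}\log d$. Since $r\le\sqrt d$,
$$
\|\mathbb EG'\|\le Cr\sqrt{\lambda_0}\,d^{p\vartheta-p/2}\log d\le n^{-1/2}.
$$

**Step 2: Directional noise.** Let $g=\nabla_wf_{w,b}=\sum_ib_i\sigma'(z_i)\Pi^{-i}x$. Since $\|b\|_1\le\sqrt r$, we have $\langle g,v\rangle=O_*(\sqrt r)$ whenever $\|v\|\le1$.

Along a teacher direction, $\langle g,w_k^*\rangle=\sum_ib_i\sigma'(z_i)z^*_{k+i}$. For $i\ne i'$, Gaussian integration by parts gives
$$
|\mathbb E[\sigma'(z_i)\sigma'(z_{i'})z^*_{k+i}z^*_{k+i'}]|\le C\big(|\langle w^*_{k+i},w^*_{k+i'}\rangle|+\max_jm_j^2\big)\le Cd^{-1/2}\log d .
$$
Hence $\mathbb E\langle g,w_k^*\rangle^2\le C$. The spherical projection subtracts $m_k\langle g,w\rangle=O_*(1)$, so $\langle G,w_k^*\rangle=O_*(1)$.

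Next let $g'=\nabla_bf_{w,b}=(\sigma(z_i))_i$. Its covariance $\Sigma=(\phi(\alpha_{i-i'}))_{i,i'}$ is circulant and has trace $r\phi(1)$. Its row sums give $\|\Sigma\|_{\rm op}\le Crd^{-4\vartheta}$. Hence $\langle G',v\rangle=O_*(\sqrt r\,d^{-2\vartheta})$ whenever $\|v\|\le1$.

Diagonalizing $\Sigma$ in the Fourier basis gives
$$
\mathbb E\langle g',S^kb^\circ\rangle^2\le r^{-1}(\log d)^2\operatorname{Tr}\Sigma=\phi(1)(\log d)^2 .
$$
The projection subtracts $c_k^\circ\langle g',b\rangle=O_*(1)$, so $\langle G',S^kb^\circ\rangle=O_*(\log d)$.

**Step 3: Quadratic forms of the noise.** We have $\|P^*w\|^2\le2\sum_km_k^2\le d^{-8\vartheta}$. Replacing each $z_i$ by $\langle(I-P^*)\Pi^iw,x\rangle$ changes it by $O_*(d^{-4\vartheta})$, and makes the whole family independent of $y$. For every fixed polynomial $\psi$, it follows that
$$
\mathbb E[y^2\psi(z_i,z_{i'})]=\mathbb Ey^2\;\mathbb E\psi(z_i,z_{i'})+O(d^{-4\vartheta}). \tag{11}
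$$
Since $\langle x,\Pi^jx\rangle=d\,\mathbf 1\{j=0\}+O_*(\sqrt d)$,
$$
\langle g,\Pi^kg\rangle=d\sum_ib_ib_{i+k}\,\sigma'(z_i)\sigma'(z_{i+k})+O_*(r\sqrt d).
$$
Also $\langle g',S^kg'\rangle=\sum_i\sigma(z_i)\sigma(z_{i+k})$. By Step 2, the spherical projections change these two forms by $O_*(r)$ and $O_*(rd^{-4\vartheta})$, respectively. In particular, $\|G\|^2=O_*(d)$ and $\|G'\|^2=O_*(r)$. By (11),
$$
\frac{\mathbb E\langle G,\Pi^kG\rangle}d=\mathbb Ey^2\,\beta_k\phi'(\alpha_k)+O(d^{-4\vartheta}),\qquad
\frac{\mathbb E\langle G',S^kG'\rangle}r=\mathbb Ey^2\,\phi(\alpha_k)+O(d^{-4\vartheta}).
$$
For $k=0$, both quantities are bounded below by a positive constant. For $k\ne0$, they are $O(d^{-3\vartheta})$.

**Step 4: Excluding the first exit.** Apply Lemma 8.1(a) to the filter with $v=w_k^*$, and to the readout with $v=S^kb^\circ$. Apply Lemma 8.1(b) with $A$ the symmetric part of $\Pi^k$, and then of $S^k$. For $k\ne0$ these matrices are traceless.

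By concentration on the sphere, all initial terms are at most $L/\sqrt N$ with overwhelming probability, where $N=d$ for the filter and $N=r$ for the readout. For all $t\le\tau$, we obtain
$$
|m_k|\le Ld^{-1/2},\qquad|c_k^\circ|\le Lr^{-1/2},\qquad\text{and for }k\neq0,\quad|\alpha_k|\le Ld^{-3\vartheta},\quad|\beta_k|\le Ld^{-2\vartheta}.
$$
Each bound is stronger than its counterpart in (10). Thus (10) still holds at time $\tau$, and so it holds for all $t\le n$.

For the two frozen readouts, $|c_k^\circ|\le2r^{-1/2}$ at all times. In that case, define $\tau$ using only the first inequality in (10). The bound on $m_k$ used only the first two inequalities, so its proof is unchanged. ∎

## 9 Conclusion

In the invariant orbit model, weight sharing saves SGD a factor $r$. With balanced unknown signs in the readout, it gives no polynomial saving. Efficient correlational learners keep a factor $\sqrt r$, because the symmetry survives in pairs of samples. The mean of the readout can help SGD only when $|\mu|\gg r^{-1/2}$, and it helps efficient correlational learners only when $|\mu|\gg r^{-1/4}$.

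Several questions remain. We do not know whether a natural gradient method attains the $\sqrt r$ gain. For $p\ge3$, we have not determined the optimal exponent with label transformations. It would also be interesting to treat smooth readouts, which lie between average pooling and independent signs.

## References

- D. Barzilai and O. Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- G. Ben Arous, R. Gheissari and A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR* 22.
- A. Bietti, L. Venturi and J. Bruna (2021). On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.
- Y. Cao and Q. Gu (2019). Tight sample complexity of learning one-hidden-layer convolutional neural networks. arXiv:1911.05059.
- A. Damian, E. Nichani, R. Ge and J. D. Lee (2023). Smoothing the landscape boosts the signal for SGD. *NeurIPS*.
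- S. S. Du and S. Goel (2018). Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798.
- S. S. Du, Y. Wang, X. Zhai, S. Balakrishnan, R. Salakhutdinov and A. Singh (2018). How many samples are needed to estimate a convolutional neural network? *NeurIPS*.
- V. P. Leonov and A. N. Shiryaev (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4.
- S. E. Leurgans, R. T. Ross and R. B. Abel (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* 14.
- S. Mei, T. Misiakiewicz and A. Montanari (2021). Learning with invariances in random features and kernel models. arXiv:2102.13219.
- F. Mori and M. Weber (2026). The role of locality and weight sharing in convolutional neural networks. arXiv:2610.30118.
- K. Oko, Y. Song, T. Suzuki and D. Wu (2024). Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. arXiv:2406.11828.
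- E. Richard and A. Montanari (2014). A statistical model for tensor PCA. *NeurIPS*.
- T. Schramm and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Y. Sohn and A. S. Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- B. Tahmasebi and S. Jegelka (2023). The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.
- J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- J. Waber, V. Piccolo, Y. Dandi and F. Krzakala (2026). Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420.

## Appendix A. Teacher geometry

For $k\ne0$, the function $w\mapsto\langle w,\Pi^kw\rangle$ is $2$-Lipschitz and has mean zero on the sphere. Concentration of measure and a union bound give the first condition of Definition 2.1 for a uniform filter. For the random-phase filter, these inner products vanish.

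Under either readout prior of Theorem 3.2, each $\hat b_\ell$ with $\ell\ne0$ has mean zero and is a sum of independent terms of size $O(r^{-1/2})$. Hoeffding's inequality gives the second condition.

Finally, consider unbiased i.i.d. signs or the prior of part (b). In both cases $\mathbb E\langle b^*,S^kb^*\rangle\le0$ for $k\ne0$. Changing one independent sign changes this inner product by $O(1/r)$. The bounded-differences inequality gives aperiodicity with probability at least $1-re^{-cr}$.

## Appendix B. Proofs of the auxiliary estimates

Suppose $X=O_*(K)$. Markov's inequality with moment order $(\log d)^2$ gives, for a suitable $L$,
$$
\mathbb P(|X|>LK)\le e^{-(\log d)^2},\qquad\mathbb E\big[|X|\mathbf 1\{|X|>LK\}\big]\le LKe^{-(\log d)^2}. \tag{12}
$$

*Proof of Lemma 5.1.* Summing the hypothesis over orthonormal bases shows that $\|\mathbb EYY^*\|_{\rm op}$ and $\|\mathbb EY^*Y\|_{\rm op}$ are at most $CK^2N_2$. It also gives $\|Y\|_F=O_*(K\sqrt{N_1N_2})$.

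Replace $Y$ by zero when $\|Y\|_F>LK\sqrt{N_1N_2}$. By (12), with overwhelming probability no copy is changed, and the change in the mean is negligible. The two variance bounds remain valid. The matrix Bernstein inequality (Tropp, 2012) bounds the deviation by
$$
LK\Big(\sqrt{N_2/n}+\sqrt{N_1N_2}/n\Big)
$$
with overwhelming probability. Since $n\ge N_1$, the first term dominates. ∎

*Proof of Lemma 5.2.* Truncate each $X_s$ at $LK$ and recentre it. By (12), with overwhelming probability this changes the sum by at most $LKe^{-(\log d)^2}\sqrt{nV_t}$.

For each level $v=2^id^{-4}\le2e^{d^C}$ with $i\ge0$, stop the sum just before $V_t$ exceeds $v$. This is possible because $V_t$ is predictable. The maximal Azuma inequality with predictable increment bounds shows that the stopped sum stays below $LK\sqrt v$, except with probability $2e^{-c(\log d)^2}$. There are polynomially many levels, so a union bound applies. For each $t$, use the smallest level $v\ge V_t$. ∎
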